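# The Power of K-Randomization

Claude

*Autonomous unpublished manuscript*

## 1 Outline of the procedure

Each of $N$ users holds a record of $L$ bits, randomizes it $k$ times independently, and submits the copies anonymously. The aggregator sees only the pooled copies. Zhilyaev and Zeber [1] introduced this procedure, **k-randomization**, as a way to pay for precision with message volume instead of privacy.

How much can volume buy? For a single bit, formulas (5.3) and (5.23) of [1] give the variance $9/(k(\lambda^{1/k}-1))^2$ at privacy ratio $\lambda$, which does not decrease with $k$. For long records one might expect averaging to gain a factor of $k$ in variance. We show that repetition can gain far more than averaging explains, and we determine how much.

We measure the gain by the number of users that a non-interactive locally private protocol needs for the same task. Records are drawn independently from an unknown population, message sets are finite, and the pool is $(1,N^{-2})$-differentially private. Write $\kappa=\min(k,N)$ and let $N$ be large.

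- **Upper bound (Theorem 5.1).** Whatever the randomizer and however large $k$ is, the pool can be simulated to total variation $O(1/N)$ by a local protocol with $L\,N^8\,\kappa^{O(\ln N/\ln\ln N)}$ users.
- **Matching example (Theorem 6.1).** For every $k\ge\ln^{20}N$, some k-randomization solves a task on records of at most $N$ bits for which local protocols need $\kappa^{\Omega(\ln N/\ln\ln N)}$ users. So do private single-message shuffle protocols with a common randomizer, and so does a trusted curator who makes one private Gaussian release of a sum of features.

Thus for $L\le N$ and $k\ge\ln^{20}N$, the largest number of local users that $N$ repeating users can replace is

$$\min(k,N)^{\Theta(\ln N/\ln\ln N)}. \tag{1.1}$$

The gain is polynomial while $k$ is polylogarithmic, and superpolynomial once $k=(\ln N)^{\omega(1)}$. From $k=N$ on, it stays at $\exp(\Theta(\ln^2N/\ln\ln N))$. The upper bound also covers any $k$ single-message shuffle protocols run in parallel with independent randomness and private as a whole.

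The results are asymptotic and the constants are not optimized. The simulation need not be computationally efficient. The example uses a task and a randomizer built for the purpose, not the bit flipping of [1].

**Earlier work.** Cheu et al. [2] showed that a private single-message randomizer is locally private with parameter $\epsilon+\ln N$. Chen et al. [3] proved a domination bound of $\epsilon+k(1+\ln N)$ for arbitrary $k$-message protocols, which leads to statistical query simulations of cost $N^{O(k)}$. For independent copies, Theorem 5.1 removes this exponential dependence on $k$.

Large separations from the local model are known for other kinds of protocols. Balcer and Cheu [4] mix different randomizers over one message set and obtain a gap that grows with the record length. Bitansky et al. [5] compute arbitrary functions with correlated messages. Independent messages have been studied for vector sums [6], and identical copies for fixed $k$ and a fixed alphabet [7]. To our knowledge, neither bound in (1.1) was known for repetition.

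## 2 Theoretical setup

A **record** is a vector $x\in\{0,1\}^L$, and $0$ is the zero record. A **randomizer** assigns to each record a distribution $\mu_x$ on a finite message set. Throughout, $\ell=\ln N$, and $N$ exceeds an absolute constant. Implied constants are absolute. We write $\|f\|_1=\sum_y|f(y)|$, so total variation distance is half the $\|\cdot\|_1$ distance.

**Definition.** In a **k-randomization**, a user with record $x$ sends $k$ independent samples from $\mu_x$. In a **mixed k-randomization**, the user sends independent samples from $\mu^1_x,\dots,\mu^k_x$, where any two of the $k$ randomizers are either identical or have disjoint message sets. All users follow the same rule. The **synthetic collection** $S(D)$ is the multiset of all $kN$ messages produced from a collection $D$ of $N$ records.

**Remark.** Every k-randomization is a mixed one. Running $k$ single-message protocols through separate shufflers is the case where all message sets are disjoint.

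A **population** is a distribution $P$ on records. We write $S(P)$ for the synthetic collection of $N$ independent records from $P$. For a function $u$ of records, $u(P)$ is its mean under $P$.

**Definition.** In a **local protocol**, each of $n$ users sends one signed report, without interaction. Changing a user's record changes the probability of any set of reports by a factor of at most $e$. Different users may use different randomizers.

**Definition.** In a **Gaussian mechanism**, a curator releases $\sum_{i=1}^n u(x_i)+\xi$. Here $u$ is any fixed map into the unit ball of a Euclidean space, and $\xi$ is standard Gaussian.

Arbitrary post-processing is allowed in both cases. After an affine change of coordinates, the second definition includes every $(1,0.1)$-differentially private release of a feature sum with fixed Gaussian noise.

## 3 Differential Privacy

The procedure is **$(\epsilon,\delta)$-differentially private** if

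$$\Pr[S(D)\in E]\le e^\epsilon\Pr[S(D')\in E]+\delta$$

for all events $E$ and all collections $D,D'$ that differ in one record. The inequality then also holds for randomized tests. We say **private** when $\epsilon=1$ and $\delta=N^{-2}$.

As in [1], we first examine a collection of identical records with one record modified. For records $x,z$ put

$$F_t(x,z)=\sum_y\frac{(\mu^t_x(y)-\mu^t_z(y))^2}{\mu^t_x(y)+N\mu^t_z(y)},$$

where $0/0=0$.

**Lemma 1.** *A private mixed k-randomization satisfies, for all records $x,z$,*

$$\sum_{t=1}^kF_t(x,z)\le16, \tag{3.1}$$

$$\sum_{t=1}^k\mu^t_x\{y:\mu^t_x(y)>12N\mu^t_z(y)\}\le4\delta, \tag{3.2}$$

*and, for every $t$ and every set $E$ of messages,*

$$\mu^t_x(E)\ge0.9\quad\Longrightarrow\quad\mu^t_z(E)\ge1.5\,\ell/N. \tag{3.3}$$

*Proof.* Let $D_0$ consist of $N$ copies of $z$, and let $D_1$ have one of them changed to $x$.

For (3.1), call the sum $V$. Give a message $y$ of randomizer $t$ the score

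$$\frac{\mu^t_x(y)-\mu^t_z(y)}{\mu^t_x(y)+N\mu^t_z(y)}.$$

This is well defined because message sets of different randomizers are disjoint. The means of the total score under $D_1$ and $D_0$ differ by $V$, and both variances are at most $V$. Chebyshev's inequality at the midpoint gives $1-4/V\le4e/V+\delta$. Hence $V\le16$.

For (3.2), call the sum $a$, assume $a>0$, and put $a'=\min(a,1)$. Independently mark each message lying in the indicated sets with probability $a'/a$. Some message is marked with probability at least $1-e^{-a'}\ge a'/2$ under $D_1$, and at most $a'/12$ under $D_0$. So $a'/2\le ea'/12+\delta$. This gives $a'\le4\delta<1$, and therefore $a=a'$.

For (3.3), we may take $E$ inside the message set of randomizer $t$. Suppose that $\mu^t_x(E)\ge0.9$ and $q=\mu^t_z(E)<1.5\ell/N$. Let this randomizer be used $m$ times per user. Mark each message in $E$ with probability $\tau$, where $\tau=1$ if $m=1$ and $\tau=5/(4m)$ otherwise.

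Under $D_0$, nothing is marked with probability

$$p_0=(1-\tau q)^{Nm}\ge N^{-1.9}.$$

Under $D_1$, the probability is

$$p_1\le p_0\left(\frac{1-0.9\tau}{1-\tau q}\right)^m\le(1+o(1))e^{-9/8}p_0.$$

Privacy gives $p_0\le ep_1+\delta\le0.9p_0+N^{-2}$, a contradiction for large $N$. $\square$

## 4 Single copy case

Fix a private mixed k-randomization and arbitrary records $z_2,\dots,z_N$ for users $2,\dots,N$. Put $z_1=0$. We study the multiset formed by copy $t$ of every user, and drop $t$ from the notation when possible.

Write $A_i=\mu_{z_i}$ and $\nu=A_1=\mu_0$. Let $Q(f)$ be the law of this multiset when user 1 sends a message with law $f$, extended linearly to signed measures $f$. For $f$ supported where $A_i>0$, put

$$|f|_i^2=\sum_y f(y)^2/A_i(y).$$

### 4.1 Exchanging a message with the collection

The next lemma spreads the message of user 1 over the other users, although their records may all differ. Splitting off a common part of the message distributions is the idea behind privacy blankets [8] and clones [9]. Here that part is used only to carry out an exchange.

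Suppose a probability space $\Omega$ carries messages $Y_1,\dots,Y_N$. For a function $G$ on $\Omega$, define a signed measure on multisets by

$$[G](E)=\mathbb E\big[G\cdot\mathbf 1\{\{Y_1,\dots,Y_N\}\in E\}\big].$$

**Lemma 2.** *There are nonnegative weights $\pi_i,w_i$ depending only on $N$, with $\sum_i\pi_i=1$ and $\sum_iw_i=62/N$, and a space $\Omega$ with $[1]=Q(\nu)$, such that the following holds. Let $f_1,\dots,f_N$ have total mass zero, with $f_i$ supported where $A_i>0$. There is a centered function $G$, linear in $(f_1,\dots,f_N)$, such that*

$$\mathbb EG^2\le\sum_iw_i|f_i|_i^2, \tag{4.1}$$

$$\|[G]-Q(f)\|_1\le\sum_i\pi_i\|f_i-f\|_1\quad\text{for every signed measure }f. \tag{4.2}$$

*Proof.* Put $p=\ell/N$. For $i\ge2$, the measure $\min(\frac23A_i,10p\nu)$ has mass at least $p$. To see this, let $E=\{\frac23A_i<10p\nu\}$. If $\nu(E)\ge0.9$, then $\frac23A_i(E)\ge p$ by (3.3). Otherwise $10p\nu(E^c)\ge p$.

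Normalize this measure to a distribution $B_i$. Then $B_i\le10\nu$ and $pB_i\le\frac23A_i$, so

$$A_i=\tfrac13A_i+pB_i+(\tfrac23-p)C_i$$

for some distribution $C_i$.

On $\Omega$, each user $i\ge2$ is independently a **receiver**, a **donor** or **idle**, with probabilities $\frac13$, $p$ and $\frac23-p$. The user draws $Y_i$ from $A_i$, $B_i$ or $C_i$ accordingly. Independently, $Y_1\sim\nu$. With $d$ the number of donors, set

$$G=\mathbf 1\{d=0\}\frac{f_1(Y_1)}{\nu(Y_1)}+\frac{3p}{d+1}\sum_{i\text{ receiver}}\frac{f_i(Y_i)}{A_i(Y_i)}\cdot\frac{B_i(Y_1)}{\nu(Y_1)}. \tag{4.3}$$

Let $I$ be a uniformly chosen donor, with $I=1$ if there is none, and let $\pi_i=\Pr[I=i]$. Let $Q_i(f)$ be the law of the multiset given $I=i$, when user 1 has law $f$. Then $Q=\sum_i\pi_iQ_i$ and $\|Q_i(f)\|_1\le\|f\|_1$. We claim that

$$[G]=\sum_i\pi_iQ_i(f_i). \tag{4.4}$$

The first term of (4.3) gives the summand $i=1$. For $i\ge2$, fix the roles and messages of all users other than $1$ and $i$, and suppose $d$ of them are donors. In $\pi_iQ_i(f_i)$, the outcome where user 1 sends $y$ and donor $i$ sends $y'$ has weight

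$$\frac{p}{d+1}f_i(y)B_i(y').$$

In the $i$-th term of (4.3), the outcome where receiver $i$ sends $y$ and user 1 sends $y'$ has the same weight. The two outcomes give the same multiset. This proves (4.4), and with it (4.2) and $\mathbb EG=0$.

Given the roles and $Y_1$, the first term of (4.3) is fixed, and the receiver terms are independent and centered. So all cross terms in $\mathbb EG^2$ vanish. We have $\Pr[d=0]\le2/N$ and $\mathbb E(B_i(Y_1)/\nu(Y_1))^2\le10$. Given that $i$ is a receiver, $d\sim Bin(N-2,p)$, and

$$\mathbb E\frac1{(d+1)^2}\le\mathbb E\frac2{(d+1)(d+2)}\le\frac2{N(N-1)p^2}.$$

Thus (4.1) holds with $w_1=2/N$ and $w_i=60/(N(N-1))$ for $i\ge2$. $\square$

### 4.2 Features that do not depend on the collection

The other records decide which messages are well hidden. A local protocol does not know those records, so it prepares for every possible level of cover. For each message $y$ and each $b\in\{2^j:j\in\mathbb Z\}$, define

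$$\phi_t(x)(y,b)=\frac{\min(\mu^t_x(y),b)-\min(\mu^t_0(y),b)}{\sqrt b}. \tag{4.5}$$

Let $\phi(x)=(\phi_1(x),\dots,\phi_k(x))$, with the Euclidean norm.

**Lemma 3.** *We have $\|\phi(x)\|^2\le384\kappa$. Moreover, for every choice of $z_2,\dots,z_N$ there are linear maps $T_t$ into the centered functions of $L^2(\Omega_t)$ such that, with $G_{x,t}=T_t\phi_t(x)$, every record $x$ satisfies*

$$\|T_t\|^2\le1500, \tag{4.6}$$

$$\sum_t\|G_{x,t}\|^2\le10^5, \tag{4.7}$$

$$\sum_t\big\|[1+G_{x,t}]-Q_t(\mu^t_x)\big\|_1\le16\delta. \tag{4.8}$$

*Proof.* For $\alpha>\beta\ge0$,

$$\sum_b\frac{(\min(\alpha,b)-\min(\beta,b))^2}{b}\le24\frac{(\alpha-\beta)^2}{\alpha+\beta}.$$

Indeed, terms with $b\le\beta$ vanish. If $\alpha\le2\beta$, the sum is at most $2(\alpha-\beta)^2/\beta$. Otherwise it is at most $4\alpha$, while $(\alpha-\beta)^2/(\alpha+\beta)\ge\alpha/6$. Summing over messages gives $\|\phi_t(x)\|^2\le24\min(2,NF_t(x,0))$. The first claim follows from (3.1).

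Fix $t$. Let $b_i(y)$ be the power of two in $[12NA_i(y),24NA_i(y))$, or zero if $A_i(y)=0$. Given a square-summable vector $v$, put

$$f_i'(y)=\sqrt{b_i(y)}\;v(y,b_i(y)),\qquad f_i=f_i'-\Big(\sum_yf_i'(y)\Big)A_i,$$

with $f_i'(y)=0$ when $b_i(y)=0$. Let $T_tv$ be the function $G$ of Lemma 2. Since $|f_i|_i^2\le|f_i'|_i^2\le24N\|v\|^2$, inequality (4.1) gives (4.6).

For $v=\phi_t(x)$ we have $f_i'=\min(\mu_x,b_i)-\min(\nu,b_i)$. At a message where $A_i>0$, put $a=\min(\mu_x,b_i)$. Then

$$\frac{(a-A_i)^2}{A_i}\le25N\frac{(a-A_i)^2}{a+NA_i}\le25N\frac{(\mu_x-A_i)^2}{\mu_x+NA_i}.$$

The first step uses $a\le24NA_i$. The second uses that the middle expression increases in $a$ for $a\ge A_i$. The same bound holds with $\nu$ in place of $\mu_x$, so

$$|f_i|_i^2\le50N\big(F_t(x,z_i)+F_t(0,z_i)\big).$$

By (3.1) and (4.1), the sum in (4.7) is at most $62\cdot50\cdot32<10^5$.

Finally,

$$\|f_i-(\mu_x-\nu)\|_1\le2\mu_x\{\mu_x>12NA_i\}+2\nu\{\nu>12NA_i\}.$$

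For each $i$, the right side sums over $t$ to at most $16\delta$, by (3.2). Now (4.8) follows from (4.2) with $f=\mu_x-\nu$. $\square$

**Remark.** A record has features of squared length $O(\kappa)$, but any one collection exposes only a part of squared length $O(1)$. The first quantity will be the base in (1.1). The second will determine the exponent.

## 5 K-randomization: the upper bound

Put $r_0=\lceil5\ell/\ln\ell\rceil$.

**Theorem 5.1.** *Let $N$ exceed an absolute constant, and let $k,L\ge1$. For every $(1,N^{-2})$-differentially private mixed k-randomization of $N$ records of $L$ bits, there is a local protocol with*

$$n=L\,N^8\,\kappa^{2r_0}$$

*users whose output, for every population $P$, is within total variation distance $O(1/N)$ of $S(P)$.*

*Proof.* Collect the first $r_0$ tensor powers of the features:

$$\Psi(x)=\bigoplus_{r=1}^{r_0}\sqrt{\frac{1500^r}{r!}}\;\phi(x)^{\otimes r}.$$

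By Lemma 3, $\|\Psi(x)\|\le K$ for some $K=O(\kappa^{r_0/2})$. We first show that the mean of $\Psi$ nearly determines the synthetic collection.

**Lemma 4.** *For any populations $P$ and $P'$,*

$$d_{TV}\big(S(P),S(P')\big)\le\frac N2\|\Psi(P)-\Psi(P')\|+\frac{33}N. \tag{5.1}$$

*Proof.* Move the users from $P$ to $P'$ one at a time. In each step, call the moving user user 1 and condition on the other records. Put $\sigma=P-P'$.

The synthetic collection is the union of the $k$ single-copy multisets, which are independent given the records. So one step changes its law, in $\|\cdot\|_1$, by at most

$$\Big\|\sum_x\sigma(x)\bigotimes_tQ_t(\mu^t_x)\Big\|_1\le64\delta+\Big\|\sum_x\sigma(x)\prod_t(1+G_{x,t})\Big\|_{L^2(\Omega_1\times\dots\times\Omega_k)}. \tag{5.2}$$

Here we replaced each factor using (4.8). For each $x$ this costs at most $e^{16\delta}-1\le32\delta$, and $\|\sigma\|_1\le2$. We then bounded the $L^1$ norm on the product space by the $L^2$ norm.

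Expand the product over sets $I\subseteq\{1,\dots,k\}$. Different sets give orthogonal terms, because the $G_{x,t}$ are centered. The empty set contributes nothing, because $\sum_x\sigma(x)=0$. With $G_x=\bigoplus_tG_{x,t}$, the squared $L^2$ norm in (5.2) is

$$\sum_{r\ge1}\sum_{|I|=r}\Big\|\sum_x\sigma(x)\bigotimes_{t\in I}G_{x,t}\Big\|^2\le\sum_{r\ge1}\frac1{r!}\Big\|\sum_x\sigma(x)G_x^{\otimes r}\Big\|^2. \tag{5.3}$$

The inequality holds because each set of size $r$ occurs in $r!$ orders among the components of $G_x^{\otimes r}$.

For $r\le r_0$, write $G_x=T\phi(x)$ with $T=\bigoplus_tT_t$. By (4.6), these terms total at most $\|\Psi(P)-\Psi(P')\|^2$. By (4.7), the remaining terms total at most

$$4\sum_{r>r_0}\frac{10^{5r}}{r!}\le4N^{-4},$$

since $r_0!=N^{5-o(1)}$ and $10^{5r_0}=N^{o(1)}$.

So (5.2) is at most $\|\Psi(P)-\Psi(P')\|+66N^{-2}$. Sum over the $N$ steps and divide by two. $\square$

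It remains to estimate $\Psi(P)$ locally. We use half-space sampling as in [10], followed by the projection method of [11, 12].

Put $u=\Psi/K$ and work in the finite-dimensional span of the vectors $u(x)$. A user with record $x$ reports a vector whose density with respect to the standard Gaussian is

$$v\longmapsto1+\tfrac13\|u(x)\|\operatorname{sign}\langle u(x),v\rangle.$$

This density lies in $[\frac23,\frac43]$, so the protocol is local. The report has mean $c\,u(x)$, where $c=\frac13\sqrt{2/\pi}$. Its projections on unit vectors are sub-Gaussian with an absolute constant.

Let $\bar u$ be the average of the $n$ reports, divided by $c$. There are $2^L$ records, so

$$\mathbb E\max_x|\langle\bar u-u(P),u(x)\rangle|=O(\sqrt{L/n}).$$

The aggregator chooses a population $\hat P$ minimizing $\|u(\hat P)-\bar u\|$. This is a projection onto a convex set containing $u(P)$. Hence

$$\|u(\hat P)-u(P)\|^2\le\langle\bar u-u(P),u(\hat P)-u(P)\rangle\le2\max_x|\langle\bar u-u(P),u(x)\rangle|.$$

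It follows that

$$\mathbb E\|\Psi(\hat P)-\Psi(P)\|=O\big(K(L/n)^{1/4}\big)=O(N^{-2}).$$

The aggregator outputs a sample of $S(\hat P)$, and (5.1) completes the proof of Theorem 5.1. $\square$

## 6 Multivariate vectors: a matching example

In the proof above, the other records choose the map $T$, and roughly $\ell/\ln\ell$ copies of one record can act jointly. We now use both effects. Most users will hold a question, and the rest will hold data. The first group asks its question by supplying less noise on the relevant coordinates.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Fix $\epsilon,a>0$, let $N$ be sufficiently large in terms of them, and let $k\ge\ln^{20}N$. There is a family of populations $P_{U,\theta}$, with $\theta=\pm1$, on records of at most $N$ bits such that:*

1. *An $(\epsilon,N^{-a})$-differentially private k-randomization of $N$ records recovers $\theta$ with probability $1-o(1)$ on every population in the family.*
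2. *Any local protocol, Gaussian mechanism, or $(1,n^{-2})$-differentially private 1-randomization that recovers $\theta$ from $n$ records with probability at least $2/3$ on every population in the family has*
$$n\ge\kappa^{\,c\ln N/\ln\ln N}.$$

The proof occupies Sections 6.1–6.4.

### 6.1 Choice of the population and the randomizer

Put

$$J=\lceil\kappa^{1/10}\rceil,\qquad s=\Big\lfloor\frac{\ell}{70\ln\ell}\Big\rfloor.$$

Let $M$ be the power of two in $[N^{1/4},2N^{1/4})$, and let $\gamma=M/N$. Note that $\ell^2\le J\le2N^{1/10}$ and $J/k=o(1)$.

A record is either a **question** $U\subseteq\{1,\dots,J\}$ with $|U|\le s$, or a **data record** $(g,v)$ with a label $g\in\{1,\dots,M\}$ and a vector $v\in\{\pm1\}^J$. These fit in $L=1+J+\log_2M$ bits. Unused bit strings are read as the empty question.

Write $\chi_U(v)=\prod_{j\in U}v_j$. For $|U|=s$, the population $P_{U,\theta}$ produces:

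- the question $U$, with probability $1-\gamma$;
- a uniformly random data record subject to $\chi_U(v)=\theta$, with probability $\gamma$.

The holders of data do not know $U$. Hiding the relevant parity from those who could evaluate it is the idea of the masked parity problem [13].

The messages are a blank $\bot$ and triples $(g,j,\pm1)$. We call $j$ the **column** of a triple. Define the cover levels

$$\lambda_j(x)=\begin{cases}\ell^7&\text{if }x\text{ is a question containing }j,\\J\ell^7&\text{otherwise.}\end{cases}$$

Every record satisfies

$$\sum_j\frac1{\lambda_j(x)}\le\frac{s+1}{\ell^7}\le\ell^{-6}. \tag{6.1}$$

One randomization of $x$ is as follows.

- With probability $J/k$, take a **signal step**. Choose $j$ uniformly. Send $(g,j,v_j)$ if $x=(g,v)$, and send $\bot$ if $x$ is a question.
- Otherwise take a **cover step**. For every $j$, send each of the $2M$ triples of column $j$ with probability $\lambda_j(x)/(2Nk)$. With the remaining probability send $\bot$.

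Each step sends exactly one message. A cover step sends a triple with probability at most $w/k$, where

$$w=\frac{MJ^2\ell^7}{N}\le N^{-0.54}. \tag{6.2}$$

### 6.2 Estimating the hidden sign

Let $n_{g,j}$ be the number of triples with label $g$ and column $j$, and let $W_{g,j}$ be the sum of their signs.

With probability $1-o(1)$, there are at most $2M$ data records and no label is held by more than $\ell$ of them. Given such records, $n_{g,j}$ is a sum of independent indicators. For $j\in U$, its mean is at most

$$\ell^7+2MJ\ell^7/N+\ell\le2\ell^7.$$

For $j\notin U$, its mean is at least $\ell^9/2$. By Chernoff's bound, with probability $1-o(1)$,

$$n_{g,j}\le\ell^8\iff j\in U\qquad\text{for all }g,j. \tag{6.3}$$

The aggregator reads $U$ from the counts $n_{1,j}$ and outputs the sign of

$$\bar T=\sum_{g=1}^M\prod_{j\in U}W_{g,j}. \tag{6.4}$$

Condition on which users hold data, on their labels, and on everything about each step except the sign it sends. The vectors $v$ and the cover signs keep their original independent distributions. The $M$ terms of (6.4) are then independent, so under (6.3),

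$$VAR(\bar T)\le M\ell^{16s}. \tag{6.5}$$

Expand a product in (6.4) by choosing one message in each column of $U$. A choice containing a cover message has mean zero. So does a choice of signal messages from several users, since every nonempty proper subproduct of $\chi_U(v)$ has mean zero. A choice of signal messages from a single user equals $\theta$. Therefore

$$E(\bar T)=\theta\sum_{i\text{ holds data}}\ \prod_{j\in U}h_{ij}, \tag{6.6}$$

where $h_{ij}$ is the number of signal steps of user $i$ in column $j$.

A user has exactly one signal step in each column of $U$ with probability

$$\frac{k(k-1)\cdots(k-s+1)}{k^s}\Big(1-\frac sk\Big)^{k-s}\ge\Big(1-\frac sk\Big)^k\ge4^{-s}.$$

Users are independent and $M4^{-s}\to\infty$. So the sum in (6.6) is at least $M4^{-s}/2$ with probability $1-o(1)$. By Chebyshev's inequality, the sign is then wrong with probability at most

$$\frac{4\cdot16^s\,\ell^{16s}}M\le N^{16/70-1/4+o(1)}=o(1).$$

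### 6.3 Differential privacy ratio

Privacy must hold for every collection, including those whose users hold different questions. Fix arbitrary records $x_2,\dots,x_N$.

Call a probability **negligible** if it is $N^{-\omega(1)}$, uniformly in $k$ and the collection. Call two distributions **close** if they satisfy the privacy inequality in both directions with $\epsilon=o(1)$ and negligible $\delta$. It suffices that their probability ratio be $e^{o(1)}$ outside a set that is negligible under both. Closeness survives post-processing, mixing, and chains of bounded length.

Condition on which steps of users $2,\dots,N$ are signal steps, and on the messages sent in them. Let $k_i$ be the number of cover steps of user $i$. Except with negligible probability, all $k_i\ge k/2$. The total number of messages is fixed, so it is enough to study the histogram of triples.

**The cover is close to Poisson.** User $i\ge2$ sends $c_i\sim Bin(k_i,p_i)$ cover triples, where $p_i\le w/k$. Replace these counts by independent Poisson variables of the same means. The probability ratio of the two count vectors is

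$$\prod_i\left[(1-p_i)^{k_i-c_i}e^{k_ip_i}\prod_{u=0}^{c_i-1}\Big(1-\frac u{k_i}\Big)\right]. \tag{6.7}$$

Under both laws $\Pr[c_i\ge r]\le w^r$. Also $Nw^2\le N^{-0.08}$ and $Nw\ge N^{1/4}$. Hence, except with negligible probability, all $c_i\le\ell$, at most $\ell$ of them exceed one, and $\sum_ic_i\le2Nw$. On this event the logarithm of (6.7) is $O((\ell^3+Nw^2)/k)=o(1)$.

Given the counts, the triples are drawn in the same way under both laws. So the cover histogram is close to a vector $X$ of independent Poisson variables, in which each triple of column $j$ has mean

$$\Lambda_j=\sum_{i\ge2}\frac{k_i\lambda_j(x_i)}{2Nk}\ge\frac18\cdot\frac1{N-1}\sum_{i\ge2}\lambda_j(x_i).$$

By (6.1) and the convexity of the reciprocal,

$$\Lambda_j\ge\ell^7/8,\qquad\sum_j\frac1{\Lambda_j}\le8\ell^{-6}. \tag{6.8}$$

**Poisson cover hides user 1.** Let $H$ be the histogram of the triples sent by user 1. Whatever the record, $H$ has at most $2\ell$ triples in each column, except with negligible probability. Fix such an $H$, and write $\Lambda_y$ for the Poisson mean of triple $y$. By (6.8),

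$$\rho:=\sum_y\frac{H_y^2}{\Lambda_y}\le32\ell^{-4}.$$

The probability ratio at a histogram $z$ is

$$\frac{\Pr[X+H=z]}{\Pr[X=z]}=\prod_y\prod_{u=0}^{H_y-1}\frac{z_y-u}{\Lambda_y}. \tag{6.9}$$

Consider the histograms satisfying

$$|z_y-\Lambda_y|\le\ell\sqrt{\Lambda_y}\ \text{ whenever }H_y>0,\qquad\Big|\sum_yH_y\frac{z_y-\Lambda_y}{\Lambda_y}\Big|\le\frac1\ell. \tag{6.10}$$

Under $X$, the last sum has mean zero, variance $\rho$ and coefficients at most $16\ell^{-6}$. By Bernstein's inequality, each condition fails with probability $e^{-\Omega(\ell^2)}$, even with its right side halved. Adding $H$ moves each coordinate by at most $2\ell$ and moves the sum by $\rho$. So (6.10) fails with negligible probability under both $X$ and $X+H$.

Under (6.10), each factor of (6.9) has logarithm

$$\frac{z_y-\Lambda_y}{\Lambda_y}+O\Big(\frac{\ell^2}{\Lambda_y}\Big).$$

The logarithm of (6.9) is therefore $O(1/\ell+\ell^2\rho)=o(1)$, and $X+H$ is close to $X$.

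The vector $X$ does not depend on the record of user 1. The synthetic collections for any two values of that record are thus joined by a chain of four close pairs. Together with Section 6.2, this proves part 1.

### 6.4 Protocols without repetition

We combine a user-by-user comparison with Parseval's identity, as in [13, 14].

For a local protocol, let $f_x$ be the density of a given user's report on record $x$, relative to the report on record $0$. For a Gaussian mechanism, let $f_x$ be the density of $u(x)+\xi$ relative to $\xi$. In both cases $\|f_x\|_2^2\le e$. In both cases the output depends on this user's record only through a variable with density $f_x$.

For uniform $g$ and $v$, put $\hat f(U)=\mathbb E_{g,v}[\chi_U(v)f_{(g,v)}]$. Parseval's identity and Jensen's inequality give

$$\sum_U\|\hat f(U)\|_2^2\le e.$$

Moving this user from $P_{U,-1}$ to $P_{U,+1}$ changes the density by $2\gamma\hat f(U)$. It therefore changes the output by at most $\gamma\|\hat f(U)\|_2$ in total variation. Moving all $n$ users and averaging over the sets $U$ of size $s$, the total change is at most

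$$n\gamma\sqrt{e\Big/\binom Js}.$$

Success probability $0.6$ requires a change of at least $0.2$. Since $J\ge s^2$, we have $\binom Js\ge J^{s/2}\ge\kappa^{s/20}$. Hence

$$n\ge\frac{\kappa^{s/40}}{9\gamma}. \tag{6.11}$$

This proves part 2 for local protocols and Gaussian mechanisms.

Finally, suppose a private 1-randomization succeeds with probability $2/3$ on $n$ records. The populations $P_{U,-1}$ and $P_{U,+1}$ are at distance $\gamma$, so $n\ge1/(3\gamma)$, which is large. By Theorem 5.1, a local protocol with $Ln^8$ users succeeds with probability at least $0.6$. As $9\gamma L\le1$, inequality (6.11) gives $n\ge\kappa^{s/320}$. This completes the proof of Theorem 6.1. $\square$

**Remark.** For $k\ge\ell^{20}$ we have $\kappa^{\ell/\ln\ell}\ge N^{20}$. So for $L\le N$, the factor $LN^8$ in Theorem 5.1 is absorbed into the exponent, and the two theorems give (1.1).

## 7 Open question

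Lemma 1 uses that two randomizers of a user are either identical or have disjoint message sets. Suppose the messages remain independent given the record, but their distributions overlap arbitrarily, as in [4]. Then one randomizer can supply the cover for another, and our proof does not apply. Does the bound of Theorem 5.1 still hold, with a polynomial dependence on $L$?
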